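# Learning Bounded Low-Rank Matrices Begins at $kr^{2/3}$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovering a $k\times k$ model matrix of rank $r$ takes about $kr$ samples, one per parameter. We ask what can be learned from fewer.

For matrices with bounded entries and large $k$, we show that learning begins at $kr^{2/3}$ samples. Up to a factor $\log^{2/3}r$, this many are necessary and sufficient to predict the entries better than a constant does, to estimate entropy and mutual information, and to learn the whole matrix up to the order of its rows and columns. For the last task we determine the minimax error at every linear sample size $dk$. Up to a factor $\log^{1/4}r$, it is
$$\min\{1,\ r^{1/4}d^{-3/8},\ (r/d)^{1/2}\}.$$

The results are information-theoretic. The upper bound rests on a new decomposition: every bounded rank-$r$ matrix is close to the sum of a matrix whose rows have entropy $h_1$ and a matrix whose columns have entropy $h_2$, where only the product $h_1h_2$ needs to be of order $r\log^2r$.

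## 1 Introduction

### 1.1 Motivation

Jain and Orlitsky [JO20] showed that a $k\times k$ matrix of rank $r$ can be learned to normalized $L_1$ error $\epsilon$ from $O(kr\epsilon^{-2}\log^2(r/\epsilon))$ samples, and that $\Omega(kr/\epsilon^2)$ are necessary. They call this the onset of learning.

Their lower bound counts parameters. Each column has $r$ of its own, so recovering it takes $r$ observations in that column. Several central tasks do not require recovering the individual columns, and the argument does not apply to them.

**Weak recovery.** A recommendation system becomes useful once it predicts ratings better than their overall mean. In community detection, the corresponding point is the detection threshold.

**Graphon estimation.** Network analysis often seeks the mechanism that generated a graph. This is the model matrix up to a relabeling of the vertices.

**Property estimation.** The entropy of a distribution over word pairs, and the mutual information between the two words, do not depend on the words' names.

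All three tasks require a number of samples at least linear in $k$. We determine how that number depends on the rank.

### 1.2 Unified formulation

Let $\mathcal F_{k,r}$ be the set of matrices in $[0,1]^{k\times k}$ of rank at most $r$. For $F\in\mathcal F_{k,r}$ and a *rate* $d\ge1$, put $M=dF/k$. We consider the five settings of [JO20]. In the first four, the entries of the observation matrix $X$ are independent.

- **Poisson, Bernoulli and binomial parameters.** $X_{ij}$ is $\mathrm{Poi}(M_{ij})$, $\mathrm{Ber}(M_{ij})$ or $\mathrm{Bin}(t,M_{ij}/t)$.
- **Collaborative filtering.** With probability $d/k$, $X_{ij}$ is a random rating in $[0,1]$ with mean $F_{ij}$. Otherwise it is zero.
- **Distribution matrices.** We see $\lceil dk\rceil$ samples from a distribution $p$ on $[k]^2$ of rank at most $r$, with $p_{ij}\le\Gamma/k^2$. Here $\Gamma\ge3$ is fixed and $F=k^2p/\Gamma$.

Write $\|G\|_s=(k^{-2}\sum_{ij}|G_{ij}|^s)^{1/s}$. For permutations $\sigma,\pi$, let $G^{\sigma,\pi}_{ij}=G_{\sigma(i)\pi(j)}$. The distance up to relabeling is
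$$\delta_s(G,F)=\min_{\sigma,\pi}\|G^{\sigma,\pi}-F\|_s .$$
Since $\delta_1\le\delta_2$, we prove lower bounds for $\delta_1$ and upper bounds for $\delta_2$.

We work in the linear-sample regime: $r$ and $d$ are arbitrary, known and fixed, and $k\to\infty$. "W.h.p." means with probability $1-o(1)$, uniformly over $F$. The positive constants $c,C$ do not depend on $k,r,d$, though for distribution matrices they may depend on $\Gamma$. Logarithms are natural, and $L=\log(er)$.

### 1.3 Overview of the background, main results and techniques

To our knowledge, the best previous error bound over $\mathcal F_{k,r}$, even up to relabeling, is the bound $O(\sqrt{r/d})$ for recovering $F$ itself. It is vacuous for $d\le r$. We first give a lower bound with a different shape.

**Theorem 1.** *In each of the five settings, for all $r\ge3$ and $d\ge1$,*
$$\liminf_{k\to\infty}\ \inf_{\hat F}\ \sup_{F}\ \Pr\Big(\delta_1(\hat F,F)\ge c\min\big\{1,\ r^{1/4}d^{-3/8},\ (r/d)^{1/2}\big\}\Big)\ge\frac12 .$$

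Our main result attains this bound up to a factor $L^{1/4}$.

**Theorem 2.** *In each of the five settings, for all $r\ge1$ and $d\ge1$, there is an estimator such that w.h.p.*
$$\delta_2(\hat F,F)\le C\min\big\{1,\ (rL)^{1/4}d^{-3/8},\ (r/d)^{1/2}\big\}.$$

For $\epsilon\le c$, the sample complexity of learning up to relabeling is therefore
$$k\cdot\min\Big\{\frac{r^{2/3}}{\epsilon^{8/3}},\ \frac r{\epsilon^2}\Big\},$$
within a factor $O(L^{2/3})$. Parameter counting gives the right answer only when $\epsilon$ is below about $r^{-1/2}$.

The upper bound uses the following structural result.

**Theorem 5 (informal, full version in Section 3).** If $h_1h_2\gg rL^2/\epsilon^2$, then $F$ is within $\epsilon$ of the sum of two matrices. The first depends on the row only through a label of entropy $h_1$. The second depends on the column only through a label of entropy $h_2$.

**The estimator (informal, full version in Section 4).** Cluster the rows without using column labels, and cluster the columns in the same way. Refine the two clusterings jointly by least squares. Then match moments within the clusters.

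The exponent arises as follows. Least squares can search over labels of entropy about $d\epsilon^2$, but needs labels on both sides. We show that labels on one side alone can be exploited when their entropy is at most about $d^2\epsilon^4/r$. By Theorem 5, these two searches together suffice once
$$\frac{d^2\epsilon^4}{r}\cdot d\epsilon^2\gg\frac{rL^2}{\epsilon^2},\qquad\text{that is,}\qquad d\gg(rL)^{2/3}\epsilon^{-8/3}.$$

### 1.4 Implications of the results and related work

The same threshold governs prediction, where no relabeling is allowed. Let $\bar F$ be the mean entry of $F$. Then $\mathrm{Var}(F)=\|F-\bar F\|_2^2$ is the error of the best constant predictor.

**Corollary 3.** *Consider any of the four settings with independent entries, and let $r\ge3$.*

1. *If $d\ge C(rL)^{2/3}$, there are $\eta=\eta(r,d)>0$ and an estimator with the following property. For all large $k$ and all $F\in\mathcal F_{k,r}$ with $\mathrm{Var}(F)\ge0.1$, we have $\|\hat F-F\|_2^2\le\mathrm{Var}(F)-\eta$ with probability at least $0.99$.*
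2. *If $d\le cr^{2/3}$, there is a random $F\in\mathcal F_{k,r}$ with $\mathrm{Var}(F)\to1/8$ in probability, for which every estimator has $\|\hat F-F\|_2^2\ge\mathrm{Var}(F)-o(1)$ with probability $1-o(1)$.*

**Corollary 4.** *Fix $0<\alpha\le0.03$ and let $r\ge3$. For distribution matrices, $O_\alpha(k(rL)^{2/3})$ samples suffice to estimate the entropy and the mutual information within $\alpha$ w.h.p. Estimating either one requires $\Omega(kr^{2/3})$ samples.*

Without the rank assumption, entropy estimation on $[k]^2$ takes $\Theta(k^2/\log k)$ samples [VV11].

Huang, Kakade, Kong and Valiant [HKKV18] introduced linear-sample recovery of low-rank distributions, and showed that even distinguishing rank one from rank two takes $\Omega(k)$ samples. Later work covers general rank [JO20], adaptive estimation [CKT24] and tensors [TCK+26]. Those recovery guarantees concern the labeled matrix or tensor.

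The closest work on unlabeled recovery is by Abbe, Li and Sly [ALS23]. For bounded graphons with constant expected degree, they efficiently estimate the part of the spectrum above the Kesten–Stigum threshold, provided those eigenvalues are simple. At rank $r$, the remaining part can have squared norm of order $\min\{1,r/d\}$. Theorem 2 also learns the part below that threshold, and Appendix C notes that it extends to undirected graphs. The rates of [GLZ15, KTV17] and the lower bounds of [MS16] are stated in terms of the number of blocks or smoothness. Approximating a rank-$r$ matrix by blocks can require $2^{\Omega(r)}$ of them.

Exhaustive search is known to beat the Kesten–Stigum threshold in block models with enough communities [AS18, BMNN16]. Our results show that a polynomial saving in the rank holds uniformly over all bounded low-rank matrices, and identify its exponent.

Theorem 5 is reminiscent of Lovett's $O(\sqrt r\log r)$ bound for the log-rank conjecture [Lov16] and Rothvoss's Gaussian proof of it [Rot14]. Those results find monochromatic rectangles in Boolean matrices. We need one partition of each side of a real matrix, with a tradeoff between the two entropies.

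Our results have three limitations.

- Unlike [JO20], we assume bounded entries. This is automatic in collaborative filtering, but it is a restriction in the other settings. We do not know the exponent without it.
- The estimator takes exponential time. In view of the computational lower bounds in [LG24], we do not expect an efficient version.
- The proof needs $k$ to be very large compared with $r$ and $d$. Appendix E.3 shows that, for Theorem 2, $k$ must be at least exponential in $r$.

### 1.5 Arrangement of the paper

Section 2 fixes notation and reduces the five settings to one. Section 3 states the decomposition, and Section 4 describes the estimator. The appendices contain the pseudo-code and the proofs.

## 2 Preliminaries

### 2.1 Notation

On $\mathbb R^k$ we use $\langle x,y\rangle=k^{-1}\sum_ix_iy_i$, and on $k\times k$ matrices $\langle G,G'\rangle=k^{-2}\sum_{ij}G_{ij}G'_{ij}$. Both norms are written $\|\cdot\|$. The Euclidean norm $|\cdot|$, the spectral norm $\|\cdot\|_{\rm op}$ and the Hilbert–Schmidt norm $\|\cdot\|_{\rm HS}$ are not normalized.

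We identify a partition $P$ of $[k]$ with the orthogonal projection that averages a vector over each cell, and put $P^\perp=I-P$. Its entropy is $H(P)=\sum_{S\in P}\frac{|S|}k\log\frac k{|S|}$. The common refinement of $P$ and $Q$ is $P\vee Q$. We use three standard facts.

**(F1)** $H(P\vee Q)\le H(P)+H(Q)$, and at most $2^ke^{hk}$ partitions have entropy at most $h$. For the count, there are fewer than $2^k$ sequences of cell sizes, and each has multinomial coefficient at most $e^{hk}$.

**(F2)** If $P'$ refines $P$, then they commute and $P'^\perp=P'^\perp P^\perp$.

**(F3)** Every $F\in\mathcal F_{k,r}$ equals $U_FV_F^\top$ with $U_F\in[0,1]^{k\times r}$ and $V_F\in[-1,1]^{k\times r}$. To see this, choose a basis of maximal volume among the columns of $F$, apply Cramer's rule, and pad with zeros.

### 2.2 A unified framework

It suffices to treat Poisson observations.

*Upper bounds.* The likelihood ratio of $\mathrm{Ber}(\lambda)$ to $\mathrm{Poi}(\lambda)$ has second moment $e^\lambda(1-\lambda+\lambda^2)\le e^{\lambda^2}$. By tensorization and data processing, the same bound holds for $\mathrm{Bin}(t,\lambda/t)$. Since $\sum M_{ij}^2\le d^2$, an event of Poisson probability $\zeta$ has Bernoulli or binomial probability at most $e^{d^2/2}\sqrt\zeta$. Randomized rounding turns collaborative filtering into the Bernoulli setting. For distribution matrices, keeping a $\mathrm{Poi}(dk/\Gamma)$ number of samples gives Poisson data of rate $d$, and w.h.p. enough samples are available.

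*Lower bounds.* The law of $\min\{\mathrm{Poi}(\lambda),1\}$ has KL divergence $O(\lambda^3)$ from $\mathrm{Ber}(\lambda)$. Truncation therefore simulates Bernoulli data up to $o(1)$ in total variation. Splitting each count into $t$ parts, truncating each and summing simulates binomial data. Bernoulli data is a special case of collaborative filtering.

Finally, our hard instances have $\bar F=1/2+o(1)$. Poisson data of rate $3d$ then supplies $\lceil dk\rceil$ samples from $p=F/\sum F_{ij}$ w.h.p., and $k^2p=(2+o(1))F$.

From now on, $X$ is Poisson. We split it into four independent batches $Y^1,\dots,Y^4$ of rate $\tau=d/4$, and put $\Xi^a=kY^a/\tau$. Then $\mathbb E\,\Xi^a=F$, and each entry of $\Xi^a$ has variance at most $k/\tau$.

## 3 Decomposition of bounded low-rank matrices

For a row partition $P$ and a column partition $Q$,
$$F=PF+P^\perp FQ+P^\perp FQ^\perp .$$
The first term depends on the row only through its cell. The second depends on the column only through its cell. We call the third term the *residual*.

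Making $F-PFQ$ small may require entropy of order $r$. The residual can be made small with much less.

**Theorem 5.** *There is an absolute constant $C_0$ with the following property. Let $F\in\mathcal F_{k,r}$ and $0<\gamma\le1$, and suppose that*
$$h_1,h_2\ge C_0\log(2/\gamma),\qquad h_1h_2\ge C_0\,rL^2/\gamma^2 .$$
*Then there are partitions $P,Q$, each with at most $(3r/\gamma+1)^r$ cells, such that*
$$H(P)\le h_1,\qquad H(Q)\le h_2,\qquad\|P^\perp FQ^\perp\|\le\gamma .$$

This holds for every $k$. The proof, in Appendix D, couples a uniform row with a Gaussian vector, and a uniform column with another. When the two Gaussians have correlation $\rho$, the expected entry is a power series in $\rho$ that is bounded on $[-1,1]$. Its linear coefficient is proportional to the squared residual that remains after conditioning on the Gaussians. Bernstein's inequality for polynomials bounds this coefficient.

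That last step is the device behind Pisier's logarithmic bound on the $K$-convexity constant [Pis89]. Reducing covariance at a small entropy cost by Gaussian tilts follows the idea of Eldan [Eld20].

## 4 Recovery algorithm

Put $\epsilon=(rL)^{1/4}d^{-3/8}$, and assume $d\ge4$ and $\epsilon\le1$. For a large constant $C_1$, let
$$h_1=C_1L\,d^{1/2},\qquad h_2=C_1(rL)^{1/2}d^{1/4}.\tag{1}$$
Then $h_1h_2=C_1^2rL^2/\epsilon^2$ and $h_1,h_2\ge C_1d^{1/4}\ge\frac{C_1}2\log(2/\epsilon)$.

Let $\mathcal A_a$ be the set of partitions with entropy at most $h_a$ and at most $(3r/\epsilon+1)^r$ cells. Two applications of Theorem 5 give unknown $P_1,Q_1\in\mathcal A_1$ and $P_2,Q_2\in\mathcal A_2$ with
$$\|P_1^\perp FQ_2^\perp\|\le\epsilon,\qquad\|P_2^\perp FQ_1^\perp\|\le\epsilon.\tag{2}$$

The next lemma finds a substitute for $P_1$ without knowing $Q_2$. Below, *boundedly many* means a number that does not depend on $k$ or $F$.

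**Lemma 6.** *Fix $h\ge1$ and $\zeta>0$, and put $\theta=(h+\sqrt{hr})/\tau$. Let $\mathcal U\subset[0,1]^{k\times r}$ have at most $e^{hk}$ elements. From $Y^1,Y^2$, the procedure Row-Clustering of Appendix A returns a partition $A$ with boundedly many cells. For each $F\in\mathcal F_{k,r}$ and each $U\in\mathcal U$, with probability at least $1-\zeta-o(1)$,*
$$\|A^\perp FR\|\le\|(F-UV^\top)R\|+C\sqrt\theta$$
*for all $V\in[-1,1]^{k\times r}$ and all orthogonal projections $R$.*

Row-Clustering is an exponential-weights procedure [LW94] that reads the columns in random order. Each candidate $U$ uses one batch of a column to bet on the other, but only in directions that the current partition does not explain. The partition is chosen so that the candidates together cannot gain much. Hence no single candidate can gain much over the whole run. This forces the partition to explain nearly everything that the candidate can predict.

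### 4.1 Description of the estimator

A *grid matrix* is one with entries in $\{0,1/k,\dots,1\}$.

**Step 1: one-sided clustering.** Let $\mathcal U$ consist of the $k\times r$ grid matrices whose rows agree within each cell of some partition in $\mathcal A_1$. By (F1), $|\mathcal U|\le e^{2h_1k}$ for large $k$. Run Row-Clustering with $h=2h_1$ to get $A$. Run it on the transposed data to get $B$.

**Step 2: joint refinement.** Consider all triples $(P,Q,G)$ such that $P=A\vee P'$ and $Q=B\vee Q'$ for some $P',Q'\in\mathcal A_2$, and $G=PGQ$ is a grid matrix. Let $(\hat A,\hat B,\hat G)$ minimize $\|A^\perp GB^\perp-\Xi^3\|$.

**Step 3: moment matching.** The *profile* of row $i$ of a matrix $G$ is
$$x_i(G)=\Big(k^{-1}\sum_{j\in D}G_{ij}\Big)_{D\in\hat B}.$$
The *row moments* of $G$ are $k^{-1}\sum_{i\in S}x_i(G)^\nu$, for cells $S\in\hat A$ and multi-indices $\nu$. Column moments are defined symmetrically.

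Use $Y^4$ to estimate all these moments of $F$ up to a fixed degree, as specified in Appendix B.3. Choose $\tilde F\in[0,1]^{k\times k}$ whose moments minimize the largest deviation from the estimates. Return $\hat F=\tilde F-\hat A^\perp\tilde F\hat B^\perp$, clipped to $[0,1]$.

**Theorem 7.** *The partitions $\hat A,\hat B$ have boundedly many cells. With probability at least $1-2\zeta-o(1)$,*
$$\|\hat A^\perp F\hat B^\perp\|\le C\big(\epsilon+L^{1/2}d^{-1/4}\big).$$

**Lemma 8.** *W.h.p., $\delta_2(\hat F,F)\le\|\hat A^\perp F\hat B^\perp\|+2\epsilon$.*

Step 2 is block least squares, as in [GLZ15, KTV17]. Step 3 uses the fact that a population of parameters can be learned even when its individual members cannot [TKV17, ALS23].

## A Pseudo-code for Row-Clustering

Set
$$\lambda=\theta/r,\qquad\eta=\lambda e^{-2\tau},\qquad\beta=\min\{1/4,\sqrt{h/r}\},\qquad n=\lceil k/2\rceil .$$
Give every $U\in\mathcal U$ weight $1$. For $\ell=1,\dots,n$, do the following.

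1. Let $w_\ell$ be the current weights, normalized to sum to one. Put $G_\ell=\sum_Uw_\ell(U)\,UU^\top/k$.
2. From an orthogonal eigenbasis of $G_\ell$, take the vectors $x$ with eigenvalue above $\eta/2$, scaled so that $\|x\|=1$. Define $A_\ell$ by putting $i,i'$ in the same cell when $\lfloor x_i\sqrt{2r/\eta}\rfloor=\lfloor x_{i'}\sqrt{2r/\eta}\rfloor$ for all these $x$.
3. For each $U$, let $\Pi_{\ell,U}$ project onto the eigenvectors of $A_\ell^\perp UU^\top A_\ell^\perp/k$ with eigenvalue above $\lambda$.
4. Choose a uniformly random unread column $j$. Let $\xi$ and $y$ be column $j$ of $\Xi^1$ and $Y^2$, respectively.
5. For each $U$, put $t^0=\beta\,\Pi_{\ell,U}\,\xi$. Let $t=t^0$ if $\|t^0\|\le1$, and $t=0$ otherwise. Multiply the weight of $U$ by
$$\Lambda_\ell(U)=e^{-\tau\|t\|^2}\prod_i(1+t_i+t_i^2)^{y_i}.$$

Finally, draw $\lceil\log_2(1/\zeta)\rceil$ independent uniform indices $\ell\in[n]$. Return the common refinement $A$ of the corresponding partitions $A_\ell$.

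The function $\varphi(z)=\log(1+z+z^2)$ is a variant of Catoni's influence function [Cat12]. For all real $z$, it satisfies $\varphi(z)\ge z-z^2$ and $|\varphi(z)|\le2|z|$.

## B Analysis of the algorithm

### B.1 Proof of Lemma 6

**The partitions.** The matrix $G_\ell$ is positive semidefinite with entries in $[0,r/k]$, so its trace is at most $r$. Line 2 therefore uses at most $2r/\eta$ eigenvectors. By the eigenvalue equation, their coordinates have absolute value at most $2r/\eta$. Hence $A_\ell$, and also $A$, has boundedly many cells.

Each of these eigenvectors satisfies $\|A_\ell^\perp x\|^2\le\eta/(2r)$. It follows that
$$\|A_\ell^\perp G_\ell A_\ell^\perp\|_{\rm op}\le\frac\eta2+r\cdot\frac\eta{2r}=\eta .$$
Since $\lambda\Pi_{\ell,U}\preceq A_\ell^\perp UU^\top A_\ell^\perp/k$, we get
$$\sum_Uw_\ell(U)\,\Pi_{\ell,U}\preceq e^{-2\tau}I.\tag{3}$$

**The total weight grows slowly.** Condition on the earlier rounds and on $j$. Let $f\in[0,1]^k$ be column $j$ of $F$, and write $\Pi=\Pi_{\ell,U}$. The Poisson generating function gives
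$$\mathbb E[\Lambda_\ell(U)\mid\xi]=\exp\big(\tau\langle t+t^2,f\rangle-\tau\|t\|^2\big)\le e^{\tau\langle t,f\rangle}\le1+e^\tau|\langle t,f\rangle| .$$
Here $t^2$ is taken entrywise, and the last step uses $|\langle t,f\rangle|\le1$.

Now $|\langle t,f\rangle|\le|\langle\xi,\Pi f\rangle|$. The vector $\xi$ is nonnegative with mean $f$, so this has expectation at most $\|\Pi f\|$. By (3) and Cauchy–Schwarz, $\sum_Uw_\ell(U)\|\Pi_{\ell,U}f\|\le e^{-\tau}$. Thus the expected total weight at most doubles in each round.

By Markov's inequality, w.h.p. the final total weight is at most $e^{hk+n}\le e^{3hn}$. On this event,
$$\frac1n\sum_{\ell\le n}\log\Lambda_\ell(U)\le3h\qquad\text{for every }U.\tag{4}$$

**Unexplained signal increases a weight.** Fix $U$. With the same conditioning,
$$\mathbb E[\log\Lambda_\ell(U)\mid\xi]=\tau\langle\varphi(t),f\rangle-\tau\|t\|^2\ge\tau\big(\langle t,f\rangle-2\|t\|^2\big)\ge\tau\big(\langle t^0,f\rangle-2\|t^0\|^2\big).$$
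The last inequality holds because its right side is negative whenever $\|t^0\|>1$.

Since $\Pi$ has rank at most $r$, we have $\mathbb E\|\Pi\xi\|^2\le\|\Pi f\|^2+r/\tau$. Averaging over $\xi$ and using $\beta\le1/4$ gives
$$\mathbb E\log\Lambda_\ell(U)\ge\frac{\tau\beta}2\|\Pi f\|^2-2\beta^2r.\tag{5}$$

Next we average over $j$. By (F3), $\|\Pi f\|^2$ is a quadratic form in row $j$ of $V_F$, with coefficients in $[-1,1]$. The unread columns form a uniformly random set of size at least $k/2$. For each $a,b\in[r]$, the average of $(V_F)_{ja}(V_F)_{jb}$ over this set has expected absolute deviation at most $\sqrt{2/k}$ from its overall average. So the average of $\|\Pi f\|^2$ over the unread columns equals $\|\Pi F\|^2$, up to an error with expected absolute value at most $r^2\sqrt{2/k}$. This holds however $\Pi$ depends on the past.

Given $t$, the variable $\log\Lambda_\ell(U)$ has mean at most $3\tau$ in absolute value and variance at most $4\tau$. By Chebyshev's inequality for martingales, the left side of (4) is w.h.p. within $o(1)$ of the average of its conditional means given the earlier rounds. Combining this with (4) and (5), w.h.p.
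$$\frac1n\sum_{\ell\le n}\|\Pi_{\ell,U}F\|^2\le\frac{8h+4\beta^2r}{\tau\beta}\le C\theta .$$

**Conclusion.** On this event, at least half of the rounds have $\|\Pi_{\ell,U}F\|^2\le2C\theta$. With probability at least $1-\zeta$, such a round is drawn.

For that round, $E=A_\ell^\perp-\Pi_{\ell,U}$ is an orthogonal projection, and $\|EU\|_{\rm op}^2\le\lambda k$. Since $\|V\|_{\rm HS}^2\le kr$, we have $\|EUV^\top\|^2\le\lambda r=\theta$. Now
$$A_\ell^\perp FR=\Pi_{\ell,U}FR+E(F-UV^\top)R+EUV^\top R .$$
The triangle inequality gives the claimed bound for $A_\ell$, and (F2) gives it for $A$. ∎

### B.2 Proof of Theorem 7

Round $P_1U_F$ to a grid matrix $U\in\mathcal U$. Then $\|P_1F-UV_F^\top\|\le r/k$. By (1), the parameter $\theta$ of Lemma 6 is at most $C(Ld^{-1/2}+\epsilon^2)$.

Apply the lemma with $V=V_F$ and $R=Q_2^\perp$, and use (2). Do the same for the transpose. With probability at least $1-2\zeta-o(1)$,
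$$\|A^\perp FQ_2^\perp\|\le\gamma,\qquad\|P_2^\perp FB^\perp\|\le\gamma,\qquad\text{where }\gamma=C(\epsilon+L^{1/2}d^{-1/4}).\tag{6}$$

Condition on Step 1 and assume (6). Put $Z=A^\perp FB^\perp$, $P_*=A\vee P_2$ and $Q_*=B\vee Q_2$. By (F2) and (6), both $\|P_*^\perp Z\|$ and $\|ZQ_*^\perp\|$ are at most $\gamma$. Hence $\|Z-P_*ZQ_*\|\le2\gamma$.

Moreover, $P_*ZQ_*=A^\perp(P_*FQ_*)B^\perp$. Rounding $P_*FQ_*$ to a grid matrix $G_*$ gives a candidate $T_*=A^\perp G_*B^\perp$ with
$$\|T_*-Z\|\le2\gamma+1/k .$$

By (F1), for large $k$ there are at most $e^{4h_2k}$ candidates $T=A^\perp GB^\perp$. Their entries lie in $[-2,2]$. For a fixed matrix $D$ with entries in $[-4,4]$, Bernstein's inequality for Poisson sums gives
$$\Pr\Big(\langle D,\Xi^3-F\rangle>\|D\|\sqrt{\frac{2x}{\tau k}}+\frac{4x}{3\tau k}\Big)\le e^{-x}.$$
Take $x=5h_2k$, and note that $h_2/\tau\le C\epsilon^2$. By a union bound, w.h.p. every candidate satisfies
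$$\langle T-T_*,\Xi^3-F\rangle\le C\epsilon\|T-T_*\|+C\epsilon^2 .$$

Every candidate also satisfies $\langle T,F\rangle=\langle T,Z\rangle$. The minimizer $\hat T=A^\perp\hat GB^\perp$ therefore obeys
$$\|\hat T-Z\|^2\le\|T_*-Z\|^2+2\langle\hat T-T_*,\Xi^3-F\rangle .$$
Together, these bounds give $\|\hat T-Z\|\le C\gamma$. Finally, $\hat A^\perp\hat T=\hat A^\perp\hat GB^\perp=0$, so
$$\|\hat A^\perp F\hat B^\perp\|=\|\hat A^\perp(Z-\hat T)\hat B^\perp\|\le C\gamma .\qquad∎$$

### B.3 Proof of Lemma 8

Condition on $\hat A,\hat B$, and let $K$ bound their numbers of cells. The functions on $[0,1]^K$ that vanish at $0$ and are 1-Lipschitz for $\ell_1$ form a compact set. By the Weierstrass theorem, some finite set of polynomials approximates each of them uniformly within $\epsilon^2/(4K)$. Step 3 uses all moments up to the largest degree in this set.

The counts $N_{iD}=\sum_{j\in D}Y^4_{ij}$ are independent Poisson variables with means $\tau x_i(F)_D$. We estimate the row moment indexed by $(S,\nu)$ by
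$$\frac1k\sum_{i\in S}\prod_{D\in\hat B}\frac{N_{iD}(N_{iD}-1)\cdots(N_{iD}-\nu_D+1)}{\tau^{\nu_D}},$$
and the column moments likewise. These estimates are unbiased and have variance $O(1/k)$. Since $F$ is a feasible choice for $\tilde F$, w.h.p. all the selected moments of $F$ and $\tilde F$ differ by $o(1)$.

On this event, for every cell $S\in\hat A$ and every 1-Lipschitz function $g$,
$$\frac1k\Big|\sum_{i\in S}\big(g(x_i(\tilde F))-g(x_i(F))\big)\Big|\le\frac{\epsilon^2}K .$$
By Kantorovich–Rubinstein duality and Birkhoff's theorem, some permutation $\sigma$ that preserves each cell of $\hat A$ satisfies
$$\frac1k\sum_i\big|x_{\sigma(i)}(\tilde F)-x_i(F)\big|_1\le\epsilon^2 .$$
The columns give a permutation $\pi$ in the same way.

Put $\Delta=\tilde F^{\sigma,\pi}-F$. Because $\pi$ preserves each cell of $\hat B$, the last display says that $\|\Delta\hat B\|_1\le\epsilon^2$. The entries of $\Delta\hat B$ lie in $[-1,1]$, so $\|\Delta\hat B\|\le\epsilon$. Similarly, $\|\hat A\Delta\|\le\epsilon$. The permutations commute with their respective partitions, so
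$$(\tilde F-\hat A^\perp\tilde F\hat B^\perp)^{\sigma,\pi}-F=\hat A\Delta+\hat A^\perp\Delta\hat B-\hat A^\perp F\hat B^\perp .$$
Take norms, and note that clipping does not increase the error. ∎

## C Proof of Theorem 2

We choose the estimator according to which of the three terms is smallest. If it is the first, or if $d<4$, return $0$.

If it is the second, then $\epsilon\le1$ and $d\le r^2/L^2$. The latter gives $L^{1/2}d^{-1/4}\le\epsilon$. By Theorem 7 and Lemma 8, $\delta_2(\hat F,F)\le C\epsilon$ with probability at least $1-2\zeta-o(1)$. This holds for every fixed $\zeta$, and $C$ does not depend on $\zeta$. Letting $\zeta\to0$ sufficiently slowly proves the claim.

If it is the third, we use the known spectral estimator. Pass to Bernoulli data by Section 2.2. Theorem 2.1 of [LLV17] states the following for a graph on $N$ vertices with independent edges of probability at most $D/N$. With probability at least $1-1/N$, if deleting the edges at some set of at most $10N/D$ vertices leaves maximum degree $D'$, then the new adjacency matrix is within $C(\sqrt D+\sqrt{D'})$ of the original expectation in spectral norm.

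Apply this to the bipartite graph of $X$, with $N=2k$ and $D=2d$. A given row or column has sum above $2d$ with probability at most $1/d$. So w.h.p. at most $4k/d$ of them do. Zeroing them gives $X'$ with $\|X'-M\|_{\rm op}\le C\sqrt d$. The rank-$r$ truncated SVD $\hat M$ of $X'$ then has $\|\hat M-M\|_{\rm HS}\le C\sqrt{rd}$. Hence $\|k\hat M/d-F\|\le C\sqrt{r/d}$. ∎

*Undirected graphs.* Suppose $F$ is symmetric. Orienting the edges of a Poisson graph at random gives our model at rate $d/2$, conditioned on an empty diagonal. That event has probability at least $e^{-d}$, so w.h.p. statements survive. In Step 3, use $\hat A\vee\hat B$ on both sides and require $\tilde F$ to be symmetric. Then Lemma 8 holds with $\sigma=\pi$.

### C.1 The upper bounds in the corollaries

*Corollary 3(1).* If $d\ge C(rL)^{2/3}$ with $C$ large, the bound of Theorem 7 is at most $0.1$. The map $\mathcal P(G)=G-\hat A^\perp G\hat B^\perp$ is an orthogonal projection of rank at most $2Kk$. With $F_0=F-\bar F$, we have $\|\mathcal PF_0\|^2\ge0.1-0.01=0.09$.

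Let $\mu$ be the mean entry of $\Xi^4$, and put $\hat F=\mu+b\,\mathcal P(\Xi^4-\mu)$ for a constant $b\in(0,1)$. Both $\mu-\bar F$ and $\langle\mathcal PF_0,\Xi^4-F\rangle$ tend to zero in probability. Also, $\mathbb E\|\mathcal P(\Xi^4-F)\|^2\le2K/\tau$. Thus, with probability at least $1-3\zeta-o(1)$,
$$\|\hat F-F\|^2\le\mathrm{Var}(F)-0.09\,b+\frac{2Kb^2}{\tau\zeta}+o(1).$$
Choose $\zeta$ small enough for the transfer in Section 2.2, and then choose $b$ small. ∎

*Corollary 4, upper bound.* Put $W=k^2p=\Gamma F$. The entropy of $p$ is $2\log k$ minus the average of $W_{ij}\log W_{ij}$. The two marginal entropies have the same form, with $\log k$ and the row or column means of $W$. These averages are invariant under relabeling. They are also continuous for $\|\cdot\|_1$ on $[0,\Gamma]^{k\times k}$, with a modulus that does not depend on $k$. Apply Theorem 2. ∎

## D Proof of Theorem 5

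We use the strong functional representation lemma [LE18, Theorem 1 and (1)]. It concerns random variables $J,g$ on Polish spaces with $I(J;g)<\infty$. It gives a variable $\omega$, independent of $J$, such that $g$ is a function of $(J,\omega)$ and, in bits,
$$H(g\mid\omega)\le I(J;g)+\log_2(I(J;g)+1)+4 .$$

**Lemma 9.** *Let $Z\in[-2,2]^{k\times k}$ have rank at most $r$ and $\|Z\|\le z\le1$, where $z>0$. For all $a,b>0$ there are partitions $P,Q$ with*
$$H(P)\le C(a+1),\qquad H(Q)\le C(b+1),\qquad\|P^\perp ZQ^\perp\|^2\le\frac{CLz\sqrt r}{\sqrt{ab}} .$$

*Proof.* Put $N=z\sqrt r$. The singular values of $Z$ sum to at most $kN$. The SVD therefore gives $Z_{ij}=u_i\cdot v_j$, where $u_i,v_j\in\mathbb R^r$ and
$$\frac1k\sum_i|u_i|^2=\frac1k\sum_j|v_j|^2\le N .$$
Put $s=\sqrt{a/N}$ and $s'=\sqrt{b/N}$.

**The coupling.** We use the entropic optimal-transport coupling with a standard Gaussian vector $g\in\mathbb R^r$. On the hyperplane $\sum_i\alpha_i=0$, the smooth convex function
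$$\alpha\mapsto\mathbb E\log\sum_ie^{s\,u_i\cdot g+\alpha_i}$$
is at least $\max_i\alpha_i$, so it attains its minimum. At a minimizer, the probabilities
$$p_i(g)=\frac{e^{s\,u_i\cdot g+\alpha_i}}{\sum_{i'}e^{s\,u_{i'}\cdot g+\alpha_{i'}}}$$
satisfy $\mathbb E\,p_i(g)=1/k$. Given $g$, draw $J$ from $p(g)$. Then $J$ is uniform on $[k]$.

Let $m(g)=\mathbb E[u_J\mid g]$ and $\Sigma=\mathbb E\,\mathrm{Cov}(u_J\mid g)$. The Jacobian of $m$ is $s\,\mathrm{Cov}(u_J\mid g)$, so Gaussian integration by parts gives
$$\mathbb E[m(g)g^\top]=s\Sigma.\tag{7}$$
By Jensen's inequality, $\mathbb E\log(k^{-1}\sum_ie^{s\,u_i\cdot g+\alpha_i})\ge0$. Also, $\mathbb E\,\alpha_J=0$. Therefore
$$I(J;g)=\mathbb E\log(kp_J(g))\le s\,\mathbb E[m(g)\cdot g]=s^2\,\mathrm{tr}\,\Sigma\le s^2N=a.\tag{8}$$
Define $m'$ and $\Sigma'$ in the same way from the $v_j$ and $s'$.

**The product of the covariances.** For $\rho\in[-1,1]$, let $g,g_\rho$ be jointly Gaussian standard vectors with cross-covariance $\rho I$. Put
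$$f(\rho)=\mathbb E[m(g)\cdot m'(g_\rho)].$$
The inner product is a convex combination of entries of $Z$, so $|f(\rho)|\le2$.

Expanding $m$ and $m'$ in Hermite polynomials gives $f(\rho)=\sum_{t\ge0}c_t\rho^t$. By Cauchy–Schwarz and (7),
$$\sum_t|c_t|\le\big(\mathbb E|m|^2\,\mathbb E|m'|^2\big)^{1/2}\le N\le\sqrt r,\qquad c_1=ss'\,\mathrm{tr}(\Sigma\Sigma').$$

Truncate the series at degree $D=\lceil\log_2(2r)\rceil$. On $[-1/2,1/2]$ the tail is at most $1$, so the truncation is bounded there by $3$. By Bernstein's inequality, a degree-$D$ polynomial bounded by $1$ on $[-1,1]$ has derivative at most $D$ in absolute value at $0$. Rescaling gives $|c_1|\le6D$, that is,
$$\mathrm{tr}(\Sigma\Sigma')\le\frac{6DN}{\sqrt{ab}}.\tag{9}$$

**From couplings to partitions.** Apply the functional representation lemma to $(J,g)$. For each $\omega$, partition $[k]$ by the value that $g$ takes at $(i,\omega)$, and call the result $P_\omega$. By (8),
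$$\mathbb E\,H(P_\omega)=H(g\mid\omega)\le C(a+1).$$
Let $U$ have rows $u_i$, and put $\Sigma_\omega=U^\top P_\omega^\perp U/k$. Further conditioning reduces the expected covariance, so
$$\mathbb E\,\Sigma_\omega=\mathbb E\,\mathrm{Cov}(u_J\mid g,\omega)\preceq\Sigma .$$

Construct $Q_{\omega'}$ and $\Sigma'_{\omega'}$ for the columns, with $\omega'$ independent of $\omega$. Then
$$\mathbb E\|P_\omega^\perp ZQ_{\omega'}^\perp\|^2=\mathbb E\,\mathrm{tr}(\Sigma_\omega\Sigma'_{\omega'})\le\mathrm{tr}(\Sigma\Sigma').$$
By Markov's inequality, for some $(\omega,\omega')$ the two entropies and the squared residual are all at most four times their means. Now use (9). ∎

*Proof of Theorem 5.* Put $\gamma'=\gamma/3$ and $n=\lceil\log_2(1/\gamma')\rceil$. Starting from the trivial partitions, we construct $P_t,Q_t$ such that $Z_t=P_t^\perp FQ_t^\perp$ has norm at most $2^{-t}$. Each $Z_t$ has rank at most $r$ and entries in $[-2,2]$.

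For $t<n$, apply Lemma 9 to $Z_t$ with
$$z=2^{-t},\qquad a=c\,2^t\gamma'h_1,\qquad b=c\,2^t\gamma'h_2 .$$
Refine $P_t$ and $Q_t$ by the resulting partitions. By (F2),
$$\|Z_{t+1}\|^2\le\frac{CL\sqrt r}{c\,\gamma'\sqrt{h_1h_2}}\,4^{-t}\le\frac{3C}{c\sqrt{C_0}}\,4^{-t}.$$
By (F1), $H(P_n)\le C(2ch_1+n)$ and $H(Q_n)\le C(2ch_2+n)$. Choose $c$ small and then $C_0$ large. The induction then closes, the entropies are at most $h_1$ and $h_2$, and $\|Z_n\|\le\gamma'$.

It remains to bound the number of cells. Cover $[0,1]^r$ by at most $(r/\gamma'+1)^r$ disjoint cubes of side $\gamma'/r$. Merge the cells of $P_n$ whose rows of $P_nU_F$ lie in the same cube, and call the result $P$. Merging does not increase entropy. By (F3), the entries of $(P_n-P)F$ are at most $\gamma'$ in absolute value.

Obtain $Q$ from $Q_n$ in the same way, using $F^\top$. Then
$$P^\perp FQ^\perp=Z_n+(P_n-P)FQ_n^\perp+P^\perp F(Q_n-Q)$$
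has norm at most $3\gamma'=\gamma$. ∎

## E Lower bounds

### E.1 Two indistinguishable families

The construction is a signed, averaged version of the pointer-chasing function from communication complexity. Fix integers $m,q\ge1$, a number $\beta\in(0,1]$, and an orthogonal $2\times2$ matrix $O$. All of the following choices are uniform and independent.

- Each row receives $e\in[2]$, an address $a\in[q^2]$, and signs $f\in\{\pm1\}^{m\times q}$.
- Each column receives $\tilde e\in[2]$, pointers $b\in[q]^{q^2\times m}$, and signs $s\in\{\pm1\}^{q^2\times m}$.

Let $F=(1+Z)/2$, where the entry of $Z$ in this row and column is
$$Z=\frac\beta m\,O_{e\tilde e}\sum_{l=1}^ms_{al}\,f_{l,b_{al}}\in[-1,1].$$

We can write $Z=\frac\beta m\,\phi\cdot\psi$, where $\phi$ depends on the row and $\psi$ on the column. Both have $R=2mq^3$ coordinates, indexed by $(x,u,l,v)\in[2]\times[q^2]\times[m]\times[q]$:
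$$\phi_{xulv}=O_{ex}\,\mathbf 1[u=a]\,f_{lv},\qquad\psi_{xulv}=\mathbf 1[x=\tilde e]\,\mathbf 1[v=b_{ul}]\,s_{ul}.$$
Thus $F$ has rank at most $R+1$. Both vectors have mean zero, and for every $O$,
$$\mathbb E\,\phi\phi^\top=\frac I{2q^2},\qquad\mathbb E\,\psi\psi^\top=\frac I{2q}.\tag{10}$$

Let $\mathbb P_1$ and $\mathbb P_2$ be the laws of $X$ for
$$O_1=\begin{pmatrix}1&0\\0&1\end{pmatrix}\qquad\text{and}\qquad O_2=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$
Let $\mathbb P_0$ be its law for $F\equiv1/2$.

**Lemma 10.** *Suppose that $\kappa:=d\beta^2/m^2\le q^2/4$. Then the total variation distance between $\mathbb P_1$ and $\mathbb P_2$ tends to zero. Moreover, every sequence of events with $\mathbb P_0$-probability $o(1)$ has $\mathbb P_1$-probability $o(1)$.*

*Proof.* We use a conditional second moment, in the manner of [MNS15, BMNN16]. Let $\Phi$ have rows $\phi_i$, and let $\mathcal E$ be the event $\|\Phi\|_{\rm op}^2\le k/q^2$. By (10) and the law of large numbers, $\Pr(\mathcal E)\to1$.

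For $\iota=1,2$, let $W_\iota$ be the density, relative to $\mathbb P_0$, of the measure $\Pr(X\in\cdot\,,\ \mathcal E)$ under $O_\iota$. The Poisson generating function gives
$$\mathbb E_0[W_\iota W_{\iota'}]=\mathbb E\big[e^\Theta\,\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal E'}\big],\qquad\Theta=\frac d{2k}\sum_{ij}Z_{ij}Z'_{ij},\tag{11}$$
where primes denote an independent draw that uses $O_{\iota'}$. We claim that
$$\mathbb E\big[e^{2\Theta}\,\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal E'}\big]\le e^{R^2/2}\qquad\text{for all }k.\tag{12}$$

We need a bound on quadratic forms. Let $s$ be a vector of independent signs, and let $0\preceq G\preceq I/4$. With $g$ a standard Gaussian vector,
$$\mathbb E\,e^{s^\top Gs}=\mathbb E\,e^{\sqrt2\,g^\top G^{1/2}s}\le\mathbb E\,e^{g^\top Gg}=\det(I-2G)^{-1/2}\le e^{2\,\mathrm{tr}\,G}.\tag{13}$$

**Column signs.** Fix the rows of both draws in $\mathcal E\cap\mathcal E'$, and put $N=\kappa\,\Phi^\top\Phi'/k$. Then $\|N\|_{\rm op}\le\kappa/q^2\le1/4$, and
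$$2\Theta=\sum_j\psi_j^\top N\psi'_j$$
is a sum of independent terms. For one term, condition on the supports $S,S'$ of $\psi,\psi'$. Average over $s$, and then apply (13) to $s'$:
$$\mathbb E\,e^{s^\top N_{SS'}s'}\le\mathbb E\,e^{|N_{SS'}s'|^2/2}\le e^{\|N_{SS'}\|_{\rm HS}^2}.$$

**Column pointers.** Fix $\tilde e$, $\tilde e'$ and $S'$. Then $\|N_{SS'}\|_{\rm HS}^2$ is a sum of independent terms, one for each pointer $b_{ul}$. Each term lies in $[0,1/16]$, and each index belongs to $S$ with probability at most $1/q$.

A random variable $T\in[0,1]$ satisfies $\mathbb E\,e^T\le e^{2\mathbb ET}$. So the average over $b$ is at most
$$\exp\Big(\frac2q\sum_{\alpha'\in S'}\sum_\alpha N_{\alpha\alpha'}^2\Big).$$
This exponent is a sum of independent terms in $[0,1/8]$, one for each pointer of $b'$. Applying the same inequality again gives $\exp(4\|N\|_{\rm HS}^2/q^2)$. The $k$ columns together therefore contribute at most $e^\Omega$, where
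$$\Omega=\frac{4\kappa^2}{q^2k}\|\Phi^\top\Phi'\|_{\rm HS}^2 .$$

**Row signs.** Drop the indicator of $\mathcal E'$. Fix $\Phi$ in $\mathcal E$, and fix all the $e'_i,a'_i$. Then $\Omega$ is a positive semidefinite quadratic form in the signs $f'_i$, of rank at most $R^2$. For arbitrary real $f'_i$ we have $|\phi'_i|=|f'_i|$, and hence
$$\Omega\le\frac{4\kappa^2}{q^4}\sum_i|f'_i|^2\le\frac14\sum_i|f'_i|^2 .$$
The form thus has spectral norm at most $1/4$ and trace at most $R^2/4$. Now (13) proves (12).

**The limit.** We have
$$\Theta=\frac\kappa2\,\mathrm{tr}\Big[\Big(k^{-1/2}\sum_i\phi_i\phi_i'^\top\Big)^{\!\top}\Big(k^{-1/2}\sum_j\psi_j\psi_j'^\top\Big)\Big].$$
The two factors are independent. By the central limit theorem and (10), $\Theta$ converges in law to a limit that does not depend on $(\iota,\iota')$.

By (12), the integrands in (11) are uniformly integrable. Hence the four numbers $\mathbb E_0[W_\iota W_{\iota'}]$ have the same finite limit, and $\mathbb E_0(W_1-W_2)^2\to0$. Both claims follow from Cauchy–Schwarz and $\Pr(\mathcal E)\to1$. ∎

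### E.2 Proofs of Theorem 1 and the remaining corollary bounds

*Theorem 1.* The quantity $\|F-1/2\|_1$ is invariant under relabeling and 1-Lipschitz for $\delta_1$. In our construction, it converges in probability to
$$\frac\beta{2m}\;\mathbb E|O_{e\tilde e}|\;\mathbb E|s_1+\dots+s_m|,$$
where the $s_l$ are independent signs. The middle factor is $1/2$ for $O_1$ and $1/\sqrt2$ for $O_2$. The last is at least $\sqrt{m/2}$, by Khintchine's inequality. So the two limits differ by at least $0.07\beta/\sqrt m$.

An estimate with error below $0.03\beta/\sqrt m$ therefore identifies $O$, except with probability $o(1)$. By Lemma 10, this can happen with probability at most $1/2+o(1)$, averaged over the two families.

It remains to choose the parameters. Put $r_0=\lfloor(r-1)/2\rfloor\ge r/4$ and $\mu=d^{3/4}r^{-1/2}$, and let
$$m=\min\{\lceil\mu\rceil,r_0\},\qquad q=\big\lfloor(r_0/m)^{1/3}\big\rfloor,\qquad\beta=\min\Big\{1,\frac{mq}{2\sqrt d}\Big\}.$$
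Then $R+1\le r$ and $\kappa\le q^2/4$. Moreover,
$$\frac\beta{\sqrt m}\ge c\min\big\{m^{-1/2},\ r^{1/3}m^{1/6}d^{-1/2}\big\}.$$
The right side has order $1$ if $\mu\le1$, order $r^{1/4}d^{-3/8}$ if $1<\mu\le r_0$, and order $(r/d)^{1/2}$ if $\mu>r_0$. ∎

For both corollaries, take $m=\beta=1$ and $q=\lfloor r_0^{1/3}\rfloor$. If $d\le cr^{2/3}$, Lemma 10 applies at every rate up to $3d$.

*Corollary 3(2).* Use $O_1$. Then $\bar F\to1/2$ and $\mathrm{Var}(F)\to1/8$ in probability. We may assume that $\hat F=\hat F(X)$ has entries in $[0,1]$. Let $X'$ be a second observation of $F$ at rate $d$, and put
$$T=\langle\hat F-1/2,\ kX'/d-1/2\rangle .$$
Given $F$ and $X$, this statistic has mean $\langle\hat F-1/2,F-1/2\rangle$ and variance at most $1/(4dk)$.

When $F\equiv1/2$, the statistic $T$ tends to zero in probability. The pair $(X,X')$ is a random split of data of rate $2d$, so by Lemma 10, $T$ also tends to zero for the random $F$. Hence $\langle\hat F-1/2,F-1/2\rangle\to0$ in probability. Expanding the square gives $\|\hat F-F\|^2\ge\|F-1/2\|^2-o(1)$. ∎

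*Corollary 4, lower bound.* Let $p=F/\sum F_{ij}$. Both marginal entropies are $\log k-o(1)$ in probability. So both the mutual information and $2\log k$ minus the entropy converge to $\mathbb E[(1+Z)\log(1+Z)]$.

For $O_1$, the entry $Z$ is $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$, and the limit is $0.346\ldots$. For $O_2$, it is $\pm1/\sqrt2$, and the limit is $0.276\ldots$. These differ by more than $2\alpha$, so the claim follows from Lemma 10 and Section 2.2. ∎

### E.3 The dimension must be large

Suppose that $r$ divides $k$ and $\log k\le cr$. Split the rows into $r$ equal groups. Consider the $2^{kr}$ matrices with entries in $\{1/4,3/4\}$ whose rows agree within each group.

A $\delta_1$-ball of radius $1/40$ contains at most $(k!)^2\,2^{kr/2}$ of them. Under each, the law of $X$ has KL divergence at most $dk$ from $\mathbb P_0$. By Fano's inequality, error $1/40$ requires $d=\Omega(r)$. Learning up to relabeling to this accuracy from $o(kr)$ samples is therefore possible only when $k$ is at least exponential in $r$.
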